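# ATTAINABLE SETS AND REGULAR CONTROLS FOR LINEAR FUNCTIONAL DIFFERENTIAL EQUATIONS WITH VANISHING LAGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the linear control systems with memory introduced by Banks and Jacobs. For general measure delays we give an exact criterion for convexity of the attainable sets. We also prove a maximal principle with no convexity hypothesis, valid outside an explicit countable set of instants. We then consider analytic coefficients, finitely many analytic lags, point and distributed delays, and subanalytic constraints. Piecewise continuous controls reach every attainable point, for all such data and all terminal times, if and only if no lag vanishes before the end of the time interval. If no lag vanishes, the fundamental matrix is piecewise analytic, which settles a question of Banks and Jacobs. If the lags vanish at $k$ instants and the delayed arguments have positive derivative, the singular set of the fundamental matrix has empty $(k+1)$-st derived set. So does the set of discontinuities of a suitable control reaching any given attainable point. The first bound is sharp for every $k$. Almost piecewise continuous controls suffice for $k=1$, but need not suffice for $k=2$.

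## §1. Introduction.

The controlled systems considered here are given in equation (2.1) below. Banks and Jacobs [B-2] proved that their attainable sets are compact. Under monotonicity conditions on the point delays they obtained convexity and a maximal principle. For analytic coefficients and constant commensurate lags they showed that the fundamental matrix is analytic off a finite set, and deduced that almost piecewise continuous controls reach every attainable point. They could obtain piecewise analyticity, and piecewise continuous controls, only in the absence of distributed delay, and they left the general case open. For systems without delay, results of this kind go back to Halkin [H-1, H-2] and Halkin and Hendricks [H-3]; see also Sussmann [S-2].

Section 2 contains the notation and hypotheses. In section 3 we replace the monotonicity conditions of [B-2] by a necessary and sufficient condition for convexity (Theorem 3.1). In section 4 we prove the maximal principle without them (Theorem 4.1). These two sections are elementary and follow the geometric method of Lee and Markus [L-1]. Maximal principles for other classes of hereditary systems can be found in [B-4, C-1].

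In section 5 we allow analytic lags which may be variable, incommensurate, and zero at isolated instants. If no lag vanishes, the fundamental matrix is piecewise analytic in the forward variable, with or without distributed delay (Theorem 5.1). If the lags vanish at $k$ instants and the delayed arguments have positive derivative, its singular set is well ordered, of type less than $\omega^{k+1}$ (Theorem 5.2). Example 5.1 shows that the exponent is sharp. Example 5.2 shows that without monotonicity the fundamental matrix can be nowhere analytic on an interval.

The propagation of derivative jumps, and their accumulation at a zero of a lag, are familiar in numerical analysis [B-3]. The closest work on analyticity is that of Mallet-Paret and Nussbaum [M-1, M-2]. In [M-1] they treat contractive and expansive fixed points of the delayed argument, the former by a contraction on a complex disc. Our fixed points are neutral. We therefore replace the disc by an invariant sector, as in the Leau–Fatou theory of parabolic fixed points.

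Section 6 contains the main results. Under either of the above hypotheses on the lags, and for subanalytic constraints, Theorem 6.1 shows that every attainable point is reached by a control which is piecewise regular off a compact set with empty $k$-th derived set. Theorem 6.2 shows that the nonvanishing of the lags is exactly the condition under which piecewise continuous controls always suffice. In particular, any lag with an isolated zero before the end of the interval forces chattering in some scalar linear problem. The mechanism differs from that of Fuller's phenomenon [Z-1], since the switching function does not depend on the control. Example 6.1 shows that the almost piecewise continuous conclusion of [B-2], which we extend to $k=1$, fails for $k=2$.

## §2. Notation, Definitions, and General Hypotheses.

States are row vectors and $E$ is the identity matrix. Fix $T,\tau>0$ and consider

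$$\dot x(t)=\int x(s)\,\mu_t(ds)+\int h(u(s),s)\,\nu_t(ds),\quad 0\le t\le T,\qquad x=\varphi\ \text{ on }[-\tau,0].\tag{2.1}$$

The standing hypotheses are those of [B-2], written in terms of measures and with boundedness made explicit:

1°) $\mu_t$ and $\nu_t$ are real $n\times n$ matrix measures carried by $[t-\tau,t]$ and $[-\tau,t]$, respectively.

2°) $\mu_t(B)$ and $\nu_t(B)$ are Lebesgue measurable in $t$ for each Borel set $B$, and the total variations are bounded by a summable function of $t$.

3°) $h\colon R^m\times R\to R^n$ is continuous in $u$ and Borel measurable in $s$.

4°) $\Phi\colon[-\tau,0]\to R^n$ and $U\colon[-\tau,T]\to R^m$ are Borel measurable multifunctions with nonempty compact values, and the sets $\Phi(s)$, $h(U(s),s)$ are uniformly bounded.

A pair $(\varphi,u)$ of Borel selections of $\Phi$ and $U$ is *admissible*. The set of values $x(t)$ of the corresponding responses is the *attainable set* $\mathscr A_t$. It is compact [B-2, Theorem 3.1].

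Let $Y(\cdot,t)$ be the bounded solution of

$$Y(s,t)=E+\int_s^t\mu_\alpha([s,\alpha])\,Y(\alpha,t)\,d\alpha,\qquad 0\le s\le t,\tag{2.2}$$

and put

$$M_t(B)=\int_0^t\mu_\alpha(B)Y(\alpha,t)\,d\alpha,\qquad N_t(B)=\int_0^t\nu_\alpha(B)Y(\alpha,t)\,d\alpha .$$

The variation of parameters formula [B-1, B-2] is

$$x(t)=\varphi(0)Y(0,t)+\int_{[-\tau,0)}\varphi(s)\,M_t(ds)+\int h(u(s),s)\,N_t(ds).\tag{2.3}$$

The *fundamental matrix* $X(t,\sigma)=Y(\sigma,t)$ solves the homogeneous equation for $t>\sigma$, with $X(\sigma,\sigma)=E$ and $X(t,\sigma)=0$ for $t<\sigma$.

In sections 5 and 6 we consider *analytic systems*

$$\begin{aligned}\dot x(t)={}&\sum_{i=0}^K\big[x(\eta_i(t))A_i(t)+h(u(\eta_i(t)),\eta_i(t))C_i(t)\big]\\&+\sum_{i=1}^K\int_{\eta_i(t)}^t\big[x(s)B_i(t,s)+h(u(s),s)D_i(t,s)\big]ds .\end{aligned}\tag{2.4}$$

Here $\eta_0(t)=t$. The functions $\eta_i,A_i,C_i$ are real analytic on an open interval containing $[0,T]$. For $i\ge1$ we require that $\eta_i$ be nonconstant, and that the *lag* $t-\eta_i(t)$ take values in $[0,\tau]$ on that open interval without vanishing identically. The kernels $B_i,D_i$ are analytic near the set $\Delta_i=\{(t,s):0\le t\le T,\ \eta_i(t)\le s\le t\}$. We put

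$$V=\{t\in[0,T]:\eta_i(t)=t\text{ for some }i\ge1\},\qquad k=\operatorname{card}V<\infty .$$

At a zero $v$ of the $i$-th lag we have

$$\eta_i(t)=t-c(t-v)^{2r}+\cdots,\qquad c>0,\ r\ge1.\tag{2.5}$$

We use three classes of one-sided germs. A function $f$ is said to be, from the right at $p$,

- of class $\mathbf A$, if $z\to f(p+z)$, $z>0$ small, extends holomorphically to a disc about $0$;
- of class $\mathbf P$, if $z\to f(p+z^r)$ so extends for some positive integer $r$;
- of class $\mathbf S$, if $z\to f(p+z)$ has a bounded holomorphic extension to some sector $0<|z|<\delta$, $|\arg z|<\gamma$.

The classes from the left are defined by reflection. Clearly $\mathbf A\subset\mathbf P\subset\mathbf S$, and each class implies analyticity on an open interval adjacent to $p$. At an end point of the domain only the inner side is considered.

A function on a compact interval is *piecewise analytic* (pwa), or *piecewise Puiseux*, if it is of class $\mathbf A$, or $\mathbf P$, from both sides at every point. By compactness it is then analytic off a finite set and piecewise continuous (pwc). As in [B-2], a function is *almost piecewise continuous* (apwc) if it is pwc on each compact interval that avoids a certain finite set.

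We denote by $\Sigma(f)$ the set of points where $f$ is not analytic, and by $Z(f)$ the set of points where $f$ fails to be of class $\mathbf A$ from at least one side. Both sets are closed. We write $S'$ for the set of accumulation points of $S$, and put $S^{(0)}=S$, $S^{(j+1)}=(S^{(j)})'$. Note that $\Sigma(f)'\subset Z(f)$.

## §3. Convexity of the Attainable Set.

Let $H_1$ consist of $0$ and those $s\in[-\tau,0)$ for which $\{t:\mu_t(\{s\})\ne0\}$ has positive Lebesgue measure. Let $H_2$ consist of those $s$ for which $\{t:\nu_t(\{s\})\ne0\}$ has positive measure. We call these the *held instants*. Apart from $0\in H_1$, they are the atoms of the finite measures

$$\bar\mu=\int_0^T|\mu_t|\,dt\ \ \text{ on }[-\tau,0),\qquad \bar\nu=\int_0^T|\nu_t|\,dt .$$

Hence there are only countably many of them.

**Theorem 3.1.** Let the standing hypotheses be satisfied.

(i) If $\Phi(s)$ is convex for $s\in H_1$ and $h(U(s),s)$ is convex for $s\in H_2$, then every $\mathscr A_t$ is convex.

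(ii) Given $\mu_t,\nu_t$, the sets $\mathscr A_t$ are convex for all $t$ and all $h,U,\Phi$ with $\Phi(0)$ convex if and only if $H_1=\{0\}$ and $H_2=\emptyset$.

*Proof of (i).* Take two admissible pairs and $\lambda\in(0,1)$. Since $N_t$ is absolutely continuous with respect to $\bar\nu$, the vector measure

$$\kappa(B)=\int_{B\setminus H_2}[h(u_1(s),s)-h(u_2(s),s)]\,N_t(ds)$$

is nonatomic. By Liapunov's theorem [L-2] its range is convex, so $\kappa(B)=\lambda\kappa([-\tau,T])$ for some Borel set $B$. Off $H_2$, let $u=u_1$ on $B$ and $u=u_2$ elsewhere. At $s\in H_2$ choose $u(s)\in U(s)$ with

$$h(u(s),s)=\lambda h(u_1(s),s)+(1-\lambda)h(u_2(s),s).$$

Since $H_2$ is countable, $u$ is a Borel function. Construct $\varphi$ in the same way. By (2.3) the pair $(\varphi,u)$ attains the required convex combination.

*Proof of (ii).* Sufficiency follows from (i). Suppose $s_0\in H_2$, and choose a row vector $c$ with $c\,\nu_t(\{s_0\})\ne0$ on a set of positive measure. Let $h(u,s)=uc$ with $u$ scalar, $\Phi\equiv\{0\}$, $U(s_0)=\{0,1\}$, and $U(s)=\{0\}$ otherwise. There are two responses. One is zero, and by (2.1) the other is not identically zero. Thus some $\mathscr A_t$ has exactly two points. If $s_0\in H_1\setminus\{0\}$, argue in the same way with $\Phi(s_0)=\{0,c\}$ and $h=0$. ∎

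**Remark 3.1.** Properties $(\Delta_1)$ and $(\Delta_2)$ of [B-2] imply $H_1=\{0\}$ and $H_2\subset\{-\tau\}$. The instant $-\tau$ has to be taken into account in [B-2, Theorem 3.2] as well: the equation $\dot x(t)=u(-\tau)$ with $U(-\tau)=\{0,1\}$ and $x(0)=0$ has $\mathscr A_t=\{0,t\}$. For (2.4) the level sets of the $\eta_i$ in $[0,T]$ are finite, so $H_1=\{0\}$ and $H_2=\emptyset$ whether or not the $\eta_i$ are monotone.

## §4. Necessary Conditions for an Optimal Control.

Let the target $\mathscr T(t)$ be nonempty, compact, and continuous in the Hausdorff metric. An admissible pair with response $x^*$ is *time optimal*, with time $t^*>0$, if $x^*(t^*)\in\mathscr T(t^*)$ and $\mathscr A_t\cap\mathscr T(t)=\emptyset$ for $t<t^*$. Let $H_1^*\subset H_1$ and $H_2^*\subset H_2$ consist of the held instants at which $\Phi(s)$, respectively $h(U(s),s)$, is not convex.

**Theorem 4.1.** Let the standing hypotheses be satisfied and let $(\varphi^*,u^*)$ be time optimal. Then there is a column vector $e\ne0$ such that, with $P=d(M_{t^*}e)/d\bar\mu$ and $Q=d(N_{t^*}e)/d\bar\nu$:

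1°) $\varphi^*(0)$ maximizes $wY(0,t^*)e$ over $w\in\Phi(0)$, unless $0\in H_1^*$;

2°) $\varphi^*(s)$ maximizes $wP(s)$ over $w\in\Phi(s)$, for $\bar\mu$-almost every $s\in[-\tau,0)\setminus H_1^*$;

3°) $u^*(s)$ maximizes $h(u,s)Q(s)$ over $u\in U(s)$, for $\bar\nu$-almost every $s\notin H_2^*$.

If all the sets $\mathscr T(t)$ are convex, $e$ can be chosen so that also $(z-x^*(t^*))e\ge0$ for $z\in\mathscr T(t^*)$.

*Proof.* Replace $\Phi(s)$ by $\{\varphi^*(s)\}$ on $H_1^*$, and $U(s)$ by $\{u^*(s)\}$ on $H_2^*$. By Theorem 3.1 the new attainable sets $\mathscr B_t\subset\mathscr A_t$ are convex. If the targets are convex, let $\mathscr C_t=\mathscr T(t)$. Otherwise let $\mathscr C_t$ consist of one point of $\mathscr T(t)$ nearest to $x^*(t^*)$.

The convex set $\mathscr D_t=\mathscr B_t-\mathscr C_t$ contains $0$ for $t=t^*$ but not for $t<t^*$. Since the responses and the target are continuous, each point of $\mathscr D_{t^*}$ is a limit of points of $\mathscr D_t$ as $t\uparrow t^*$. If $0$ were interior to $\mathscr D_{t^*}$, we could apply this to the vertices of a simplex about $0$ and obtain $0\in\mathscr D_t$ for some $t<t^*$. Hence there is $e\ne0$ with $de\le0$ for all $d\in\mathscr D_{t^*}$.

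This gives the last assertion, and shows that $x^*(t^*)$ maximizes $xe$ on $\mathscr B_{t^*}$. The three terms in (2.3) can be varied independently. Moreover, the pointwise maxima in 2°) and 3°) are attained by Borel selections, by the measurable maximum theorem [A-1, Theorem 18.19]. Statements 1°)–3°) follow. ∎

**Remark 4.1.** The exceptional instants cannot be dispensed with. For $\dot x=u$, $|u|\le1$, $\Phi(0)=\{-2,0,2\}$ and $\mathscr T=\{1/2\}$, the optimal pair has $\varphi(0)=0$ and $u=1$. No $e\neq0$ makes this initial value maximal.

## §5. Analyticity of the Fundamental Matrix.

From now on the system is (2.4). We write $X=X(\cdot,\sigma)$, a function on $[\sigma,T]$ extended by zero to the left, and $Y=Y(\cdot,T)$, a function on $[0,T]$. We begin with two examples which limit what can be true.

Write $[f]_j(p)=c$ if $f(t)-c(t-p)_+^j$ agrees with a $C^j$ function in a punctured neighborhood of $p$. In that case $[f]_i(p)=0$ for $i<j$, and a primitive $F$ of $f$ has $[F]_{j+1}(p)=c/(j+1)$. If $a,g$ are analytic and $g'(p)\ne0$, then

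$$[a\cdot(f\circ g)]_j(p)=a(p)\,g'(p)^j\operatorname{sgn}g'(p)\,[f]_j(g(p)).\tag{5.1}$$

**Example 5.1.** Let $0<v_1<\dots<v_k<T$, $k\geq1$. Suppose $\eta_i'>0$ and that $v_i$ is the only fixed point of $\eta_i$; for instance, $\eta_i(t)=t-\epsilon(t-v_i)^2$ with $\epsilon$ small. Consider the scalar equation

$$\dot x(t)=\sum_{i=1}^k a_i(t)x(\eta_i(t)),\qquad a_i>0,\quad\sigma=0.$$

Let $\ell(p)$ be the least number of maps $\eta_i$ whose composition takes $p$ to $0$. Put $\ell(p)=\infty$ if there is no such composition or if $p<0$. We claim that if $p<T$ and $\ell(p)\ge j$, then $[X]_j(p)$ exists and is nonnegative, and is positive exactly when $\ell(p)=j$.

This is clear for $j=0$. If $p>0$ and $\ell(p)\ge j+1$, then $\ell(\eta_i(p))\ge j$ for all $i$, with equality for some $i$ exactly when $\ell(p)=j+1$. So (5.1) gives the inductive step.

Thus the closure $O$ of $\{p\in[0,T):\ell(p)<\infty\}$ lies in $\Sigma(X)\cup\{0\}$. The homeomorphism $\rho_i=\eta_i^{-1}$ maps $O\cap[0,v_i)$ into itself. With $v_0=0$, the iterates $\rho_i^{\,l}(v_{i-1})$ increase strictly to $v_i$. By induction $v_i\in O^{(i)}$, and therefore $\Sigma(X)^{(k)}\ne\emptyset$.

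For $a_i=1$ and the quadratic lags above, (2.2) gives $-\dot Y(s)=\sum\rho_i'(s)Y(\rho_i(s))$, with $Y=0$ beyond $T$. After reversal of time this is an equation of the same kind. So $\Sigma(Y)^{(k)}\ne\emptyset$ also.

**Example 5.2.** On $[0,3]$ let

$$\eta_1=t-\frac{(t-1)^4}{100},\qquad \eta_2=1-(t-2)-2(t-2)^2,\qquad \eta_3=t-\frac{(t-2)^2}{8+t}.$$

The second lag is positive, and $V=\{1,2\}$. The first row of $X(\cdot,0)$ for the system

$$\dot x_1(t)=-x_1(\eta_1(t)),\qquad \dot x_2(t)=x_1(\eta_2(t))+x_2(\eta_3(t))$$

is nowhere analytic on $[2,3]$.

To see this, put $p_l=\eta_1^{-l}(0)$, so that $p_l\uparrow1$. By (5.1), $[x_1]_l(p_l)$ has the sign $(-1)^l$, and all $[x_1]_j$ vanish at the other points to the left of $1$. The function $\eta_2$ decreases on $(2,3)$. Define $q_l\in(2,3)$ by $\eta_2(q_l)=p_l$. Then $[x_1\circ\eta_2]_l(q_l)<0$ for every $l$.

For $t\in(2,3)$ let $\ell(t)=\min\{l+r+1:\eta_3^r(t)=q_l\}$. All the contributions have the same sign, so the induction of Example 5.1 shows that $[x_2]_{\ell(t)}(t)<0$ whenever $\ell(t)<\infty$.

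In the coordinate $w=1/(t-2)$ the map $\eta_3$ is translation by $1/10$. We have $w(q_l)\to\infty$. Also $q_l-2$ is comparable to $1-p_l$, and $p_{l+1}-p_l=(1-p_{l+1})^4/100$. It follows that $w(q_{l+1})-w(q_l)\to0$. Hence the numbers $w(q_l)-r/10$, $l,r\ge0$, are dense in $R$, and the points with $\ell(t)<\infty$ are dense in $(2,3)$.

The second example uses both a vanishing lag and a nonmonotone delayed argument. The next two theorems show what happens when either is absent.

**Theorem 5.1.** If $k=0$, then $X$ is pwa and $Y$ is piecewise Puiseux. If in addition no $\eta_i'$ vanishes on $[0,T]$, then $Y$ is pwa.

**Theorem 5.2.** Suppose $\eta_i'>0$ on $[0,T]$ for all $i$, and let $y$ be $X$ or $Y$. Then

$$Z(y)^{(k)}=\emptyset,\qquad \Sigma(y)^{(k+1)}=\emptyset .$$

Moreover, $\Sigma(X)$ is well ordered by $<$, $\Sigma(Y)$ is well ordered by $>$, and both order types are less than $\omega^{k+1}$.

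The proofs rest on three lemmas. In them $\mathbf C$ denotes one of the classes $\mathbf A,\mathbf P,\mathbf S$. Each class is closed under sums and products.

**Lemma 5.1.** Let $g$ be a nonconstant real one-sided germ at $p$, with limit $q$. Suppose $g$ is of class $\mathbf P$ if $\mathbf C=\mathbf P$, and of class $\mathbf A$ otherwise. Let $f$ be of class $\mathbf C$ on the side of $q$ where $g$ takes its values, and let $b$ be analytic at $(p,q)$. Then

$$f(g(s))\qquad\text{and}\qquad\int_q^{g(s)}b(s,\alpha)f(\alpha)\,d\alpha$$

are of class $\mathbf C$. In particular, each class is closed under taking primitives.

*Proof.* Take $p=q=0$ and $s,g>0$. The integral equals $g(s)\int_0^1b(s,\lambda g(s))f(\lambda g(s))\,d\lambda$. So it suffices to extend $f(\lambda g(s))$ boundedly to a domain independent of $\lambda\in(0,1]$.

For $\mathbf A$ this is clear. For $\mathbf S$, we have $g(z)=cz^r(1+O(z))$ with $c>0$, so $g$ maps a sufficiently short and narrow sector into any prescribed one. For $\mathbf P$, write $f(\alpha)=\hat f(\alpha^{1/l})$ with $\hat f$ holomorphic at $0$, and suppose $g(z^r)$ is holomorphic at $0$. Then $g(z^{rl})^{1/l}$ is holomorphic and vanishes at $0$, and

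$$f(\lambda g(z^{rl}))=\hat f\big(\lambda^{1/l}g(z^{rl})^{1/l}\big).\qquad∎$$

**Lemma 5.2.** Let $y$ be a bounded Borel function with $y=f+Ly$ to the right of $0$. Suppose $L$ is a finite sum of operators

$$\int_0^za(\zeta)y(g(\zeta))\,d\zeta,\qquad \int_0^z\!\!\int_0^{g(\zeta)}b(\zeta,\alpha)y(\alpha)\,d\alpha\,d\zeta,$$

where $a,b,g$ are real analytic at the origin and the matrices $a,b$ may act on either side.

(a) If every $g$ is the identity and $f\in\mathbf C$, then $y\in\mathbf C$.

(b) If every $g$ is the identity or has the form $z-cz^{r+1}+\cdots$ with $c>0$, $r\ge1$, and if $f\in\mathbf S$, then $y\in\mathbf S$.

*Proof.* We first show that each $g$ in (b) maps every sufficiently short and narrow sector into itself. The series $\log(g(z)/z)=-cz^r+\cdots$ has real coefficients. For $z=\varrho e^{i\vartheta}$ its real and imaginary parts are therefore

$$-c\varrho^r\cos r\vartheta+O(\varrho^{r+1}),\qquad -c\varrho^r\sin r\vartheta+O(\varrho^{r+1}|\vartheta|).$$

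For $|\vartheta|\le\pi/4r$ and small $\varrho$, this gives $|g(z)|\le|z|$ and $|\arg g(z)|\le|\vartheta|$.

Now write the integrals in $L$ as integrals over $\lambda\in[0,1]$, as in Lemma 5.1. Then $L$ acts on the bounded holomorphic functions on such a sector of radius $\delta$, with norm $O(\delta)$.

If every $g$ is the identity, the same holds on the disc $|z|<\delta$. It also holds on the space of functions $\hat y(z^{1/l})$ with $\hat y$ bounded and holomorphic for $|z^{1/l}|<\delta^{1/l}$, because replacing $z$ by $\lambda z$ multiplies $z^{1/l}$ by $\lambda^{1/l}$.

In each case $\sum L^jf$ converges in the relevant space for small $\delta$. The operator $L$ is also a contraction on the bounded Borel functions on $(0,\delta)$, so this sum equals $y$ there. ∎

We next put the equations for $X$ and $Y$ into local form. Fix a point $p$ and one of its sides. For $s$ on that side,

$$\begin{aligned}\dot X(s)={}&R(s)+\sum_{i=0}^KX(\eta_i(s))A_i(s)\\&+\sum_{i=1}^K\Big[\int_p^s-\int_{\eta_i(p)}^{\eta_i(s)}\Big]X(\alpha)B_i(s,\alpha)\,d\alpha .\end{aligned}\tag{5.2}$$

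Here $R(s)=\sum_i\int_{\eta_i(p)}^pX(\alpha)B_i(s,\alpha)\,d\alpha$ is analytic at $p$, since $B_i$ extends holomorphically near $\Delta_i$. We call the germs $g=\eta_i$ the *branches* for $X$.

By (2.2), $Y(s)=E+M_T([s,T])$. Change of variables and Fubini's theorem show that $M_T$ has the density

$$\hat M(s)=\sum_{i=0}^K\ \sum_{\substack{\alpha\in[0,T]\\ \eta_i(\alpha)=s}}\frac{A_i(\alpha)Y(\alpha)}{|\eta_i'(\alpha)|}+\sum_{i=1}^K\int_{I_i(s)}B_i(\alpha,s)Y(\alpha)\,d\alpha,\tag{5.3}$$

where $I_i(s)=\{\alpha\in[0,T]:\eta_i(\alpha)\le s\le\alpha\}$.

On the chosen side of $p\in[-\tau,T]$, the solutions $\alpha\in[0,T]$ of $\eta_i(\alpha)=s$ form finitely many monotone germs $\alpha=g(s)$. These are the *branches* for $Y$. Each has a limit $q$ with $\eta_i(q)=p$. Each is of class $\mathbf P$, and is of class $\mathbf A$ if $\eta_i'(q)\ne0$.

On $[0,T]$ the characteristic function of $I_i(s)$ is that of $\{\eta_i\le s\}$ minus that of $\{\alpha<s\}$. Its difference from the characteristic function of $I_i(p)$ is thus, up to finitely many points, a signed sum of characteristic functions of the intervals between $q$ and $g(s)$. The sum runs over the branches of $\eta_i$ and $\eta_0$, and for these $(q,p)\in\Delta_i$. Consequently

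$$\hat M(s)=R(s)+\sum_g\Big[|g'(s)|A_g(g(s))Y(g(s))+\int_q^{g(s)}b_g(s,\alpha)Y(\alpha)\,d\alpha\Big].\tag{5.4}$$

Here $R(s)=\sum_i\int_{I_i(p)}B_i(\alpha,s)Y(\alpha)\,d\alpha$ is analytic at $p$, each $A_g$ is one of the $A_i$, and each $b_g$ is analytic at $(p,q)$. The first term in the bracket has the primitive $\pm\int_q^{g(s)}A_gY\,d\alpha$.

For either equation, call a limit $q\neq p$ of a branch a *source* of $p$. Sources lie to the left of $p$ for $X$, and to the right for $Y$. The *downstream* side of a point is its right side for $X$ and its left side for $Y$.

**Lemma 5.3.** Let $y$ be $X$ or $Y$.

(a) Let $\mathbf C=\mathbf A$ for $X$. For $Y$ let $\mathbf C=\mathbf P$, or let $\mathbf C=\mathbf A$ if no $\eta_i'$ vanishes on $[0,T]$. If $p\notin V$ and $y$ is of class $\mathbf C$ from both sides at every source of $p$, then $y$ is of class $\mathbf C$ from both sides at $p$.

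(b) Let all $\eta_i'>0$. If $y$ is of class $\mathbf S$ on the downstream side of every source of $p$, then $y$ is of class $\mathbf S$ on the downstream side of $p$.

*Proof.* Integrate (5.2), or $\dot Y=-\hat M$, from $p$ to $s$, and use the coordinate $z=|s-p|$. Collect into $f$ the constant $y(p)$, the primitive of the analytic term, and all terms from branches with $q\ne p$. By Lemma 5.1, $f$ is of the class in question. In (b) we use here that increasing branches carry downstream sides to downstream sides.

The remaining terms form an operator $L$ as in Lemma 5.2. In (a) the only remaining branch is the identity. In (b) there may also be branches coming from lags that vanish at $p$. By (2.5) these have the form $z-cz^{2r}+\cdots$ with $c>0$, both for $\eta_i$ on the right of $p$ and for $\eta_i^{-1}$ on the left. Lemma 5.2 now applies. ∎

*Proof of Theorem 5.1.* The lags have a positive lower bound $\delta$ on $[0,T]$. By Lemma 5.3(a), a point where $y$ fails to be of class $\mathbf C$ has a source where it also fails. That source is at distance at least $\delta$, and always in the same direction. For $X$ it cannot lie to the left of $\sigma$, where $X=0$. Such a chain cannot continue indefinitely in a bounded interval, so there is no point of failure. ∎

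*Proof of Theorem 5.2.* We treat $Y$. For $X$, reverse the order and replace images under $\eta_i$ by preimages.

First, $Y$ is of class $\mathbf S$ from the left at every point of $(0,T]$. Otherwise let $p$ be the supremum of the exceptional points. No source of $p$ is exceptional, so by Lemma 5.3(b) neither is $p$. Then $Y$ is analytic on some interval $(p-\delta,p)$, which contradicts the choice of $p$. In particular:

$$\Sigma(Y)\text{ does not accumulate at any point from the left.}\tag{5.5}$$

Let $Z=Z(Y)\subset\Sigma(Y)$. Lemma 5.3(a) gives $Z\subset V\cup\bigcup_{i\ge1}\eta_i(Z)$. The $\eta_i$ are homeomorphisms, $Z$ is compact, $V$ is finite, and taking derived sets commutes with finite unions. Therefore

$$Z^{(j)}\subset V\cup\bigcup_{i\ge1}\eta_i\big(Z^{(j)}\big),\qquad j\ge0 .$$

Suppose $Z^{(j)}\ne\emptyset$, and let $z_j$ be its largest point. Then $z_j\in V$, since otherwise $z_j=\eta_i(q)$ for some $q\in Z^{(j)}$ with $q>z_j$. By (5.5), $z_j$ is isolated in $Z^{(j)}$. Hence $z_{j+1}<z_j$ whenever $Z^{(j+1)}\ne\emptyset$.

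If $Z^{(k)}$ were nonempty, $V$ would contain the $k+1$ distinct points $z_0,\dots,z_k$. So $Z^{(k)}=\emptyset$, and $\Sigma(Y)'\subset Z$ gives $\Sigma(Y)^{(k+1)}=\emptyset$. By (5.5), $\Sigma(Y)$ is well ordered by $>$. Finally, a compact well ordered set with empty $(k+1)$-st derived set has order type less than $\omega^{k+1}$. ∎

**Remark 5.1.** Taking constant lags in Theorem 5.1 answers the question at the end of section 5 of [B-2], and removes the commensurability assumption there. Fractional powers do occur in $Y$ for variable lags. Suppose $\dot x(t)=x(\eta(t))$, $k=0$, and $\eta$ attains its maximum $\eta^*>0$ only at one interior nondegenerate critical point. Then (2.2) gives $Y(s)-1\sim c\sqrt{\eta^*-s}$ as $s\uparrow\eta^*$, with $c>0$.

## §6. Attainability by Regular Controls.

We say that the constraints are *subanalytic* if the sets

$$\{(s,w):w\in\Phi(s)\},\qquad\{(s,u,h(u,s)):u\in U(s)\}$$

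are bounded and subanalytic. This holds if $h$ is analytic and $\Phi,U$ have bounded semianalytic graphs.

We shall use two known results.

The first concerns the globally subanalytic sets, which we call *definable* [D-1, D-2]. They include the bounded subanalytic sets and the graphs of germs of class $\mathbf P$ and of their derivatives. Any set described from definable sets by a first order formula is definable. A bounded definable function on a compact interval is piecewise Puiseux.

The second is due to Stromquist and Woodall [S-1]. Given finitely many nonatomic probability measures on a compact interval and $\lambda\in[0,1]$, there is a finite union of intervals to which each of them assigns measure $\lambda$.

**Theorem 6.1.** Let the system be analytic and the constraints subanalytic. Suppose that either $k=0$, or $\eta_i'>0$ on $[0,T]$ for all $i$. Then there is a compact set $Z_*\subset[-\tau,T]$ with $Z_*^{(k)}=\emptyset$ and the following property. Every point of $\mathscr A_T$ is attained by an admissible pair which is piecewise Puiseux on each compact interval disjoint from $Z_*$.

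In particular, the set of discontinuities of this pair has empty $(k+1)$-st derived set. The pair is pwc if $k=0$, and apwc if $k=1$.

*Proof.* We follow the extreme point method of Olech [O-1] and Halkin and Hendricks [H-3]. Put $Z_*=\emptyset$ if $k=0$, and $Z_*=\bigcup_{i=0}^K\eta_i(Z(Y))$ otherwise. By Theorem 5.2, $Z_*^{(k)}=\emptyset$. In particular $Z_*$ is countable. Call a function *regular* if it is piecewise Puiseux on each compact interval disjoint from $Z_*$.

The density $\hat N$ of $N_T$ is given by (5.3) with $C_i,D_i$ in place of $A_i,B_i$. So it too has the local form (5.4). We set both densities equal to zero at the finitely many critical values of the $\eta_i$. If $p\notin Z_*$, then $Y$ is of class $\mathbf P$ at the limit of every branch. By (5.4) and Lemma 5.1, $\hat M$ and $\hat N$ are definable near $p$. Hence they are definable on each compact interval disjoint from $Z_*$.

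Consider the set

$$\mathscr K=\Big\{\int h(u(s),s)\hat N(s)\,ds:\ u\text{ admissible}\Big\}.$$

It is the attainable set for $\Phi\equiv\{0\}$. It is therefore compact, and by Remark 3.1 and Theorem 3.1 it is convex.

Let $z$ be an extreme point of $\mathscr K$. By taking successive support hyperplanes we find an orthonormal basis $e_1,\dots,e_n$ such that $z$ maximizes $(ze_1,\dots,ze_n)$ lexicographically on $\mathscr K$. Let $u_z(s)$ be the unique point of the compact set $U(s)$ which lexicographically maximizes

$$\big(h(u,s)\hat N(s)e_1,\ \dots,\ h(u,s)\hat N(s)e_n,\ u\big).$$

This is a first order definition, so $u_z$ is regular. It is also a Borel function, since $Z_*$ is countable. Integration preserves the lexicographic order, and hence $u_z$ attains $z$.

The points of $\mathscr K$ attained by regular controls form a convex set. Indeed, let $u_1,u_2$ be regular and $\lambda\in(0,1)$. Apply the Stromquist–Woodall theorem to the nonzero positive and negative parts, normalized, of the components of

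$$f(s)=[h(u_1(s),s)-h(u_2(s),s)]\hat N(s).$$

We obtain a finite union of intervals $B$ with $\int_Bf=\lambda\int f$. The control equal to $u_1$ on $B$ and to $u_2$ elsewhere is regular and attains the convex combination.

Since $\mathscr K$ is the convex hull of its extreme points, regular controls attain all of $\mathscr K$. The same argument applies to $\int_{-\tau}^0\varphi\hat M\,ds$. The value $\varphi(0)$ may be chosen freely without affecting regularity. Formula (2.3) completes the proof. ∎

**Remark 6.1.** Suppose the constraints are bounded but are subanalytic only over compact intervals avoiding a finite set. The same proof works after that set is added to $Z_*$. Thus Theorems 6.1 and 6.2 of [B-2] both follow, with no commensurability assumption, and the second now holds with distributed delays. Also, whenever the time optimal problem has a solution, Theorem 6.1 applied with $T=t^*$ supplies one with the stated regularity.

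**Theorem 6.2.** Let $\eta_1,\dots,\eta_K$ be given as in section 2, not necessarily monotone. The following are equivalent.

(a) No lag vanishes in $[0,T)$.

(b) For every analytic system with these lags, all subanalytic constraints, and every $t_1\in(0,T)$, each point of $\mathscr A_{t_1}$ is attained by a pwc admissible pair.

If the $i$-th lag vanishes somewhere in $[0,T)$, then (b) fails already for a scalar equation

$$\dot x(t)=a(t)x(\eta_i(t))+u(t),\qquad|u|\le1,\quad\varphi=0,\tag{6.1}$$

in which $a$ is a polynomial.

*Proof.* That (a) implies (b) is Theorem 6.1 on $[0,t_1]$.

Suppose $\eta=\eta_i$ fixes $v\in[0,T)$. By (2.5) we can choose $t_1\in(v,T)$ so that $\eta'>0$ on $[v,t_1]$ and $\eta(t)<t$ on $(v,t_1]$. Put $\rho=\eta^{-1}$ and $y=Y(\cdot,t_1)$. For (6.1), equation (2.2) says that $y=1$ on $[\eta(t_1),t_1]$ and

$$y(s)=1+\int_{\rho(s)}^{t_1}a(\alpha)y(\alpha)\,d\alpha,\qquad v\le s\le\eta(t_1).$$

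By Gronwall's inequality, $y(v)$ depends continuously on $a\in L^1(v,t_1)$. It is positive for $a=1$. It equals $-1$ if $a=-2/(t_1-\eta(t_1))$ on $[\eta(t_1),t_1]$ and $a=0$ elsewhere. The polynomials with $a(v)>0$ form a convex set which is dense in $L^1(v,t_1)$. One of them therefore gives $y(v)=0$. For this polynomial,

$$y(s)=-\int_v^{\rho(s)}a(\alpha)y(\alpha)\,d\alpha,\qquad v\le s\le\eta(t_1).\tag{6.2}$$

We claim that $y$ takes both signs in every right neighborhood of $v$. Suppose not. Since $a>0$ near $v$, the two sides of (6.2) then have opposite signs for $s$ near $v$, and so $y=0$ there. Let $[v,b]$ be the largest interval on which $y=0$. We have $v<b<\eta(t_1)$. By (6.2), $ay=0$ on $[v,\rho(b)]$, and hence $y=0$ on that interval. This is impossible because $\rho(b)>b$.

Finally, $x(t_1)=\int_0^{t_1}u(s)y(s)\,ds$. A control attaining the largest point of $\mathscr A_{t_1}$ must equal $\operatorname{sgn}y$ almost everywhere on $\{y\ne0\}$. It has no limit from the right at $v$, and so it is not pwc. ∎

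With two zeros of the lags, even apwc controls may fail to suffice.

**Example 6.1.** Let $T=1$, $v_1=19/20$ and $v_2=0$. For $i=1,2$, with $z=t-v_i$, put

$$\eta_i(t)=v_i+\frac z{1+z/4},\qquad \zeta_i(t)=v_i+\frac z{1+z/4+\epsilon z^3},$$

and write $L_ix=x\circ\eta_i-x\circ\zeta_i$. For small $\epsilon>0$ these delayed arguments have positive derivative and satisfy $\zeta_i\le\eta_i\le t$, with equality only at $v_i$. Thus $k=2$. For small $d>0$ consider

$$\begin{aligned}\dot x_0(t)&=x_1(t-d)-2x_1(t-2d)+x_1(t-3d),\\ \dot x_1&=-L_1x_1+L_2x_2,\qquad \dot x_2=L_2x_2+u,\end{aligned}$$

with $|u|\le1$ and $\varphi=0$. We show that no apwc control maximizes $x_0(1)$.

Let $W_if(s)$ be the integral of $f$ over $\{\alpha\in[0,1]:\zeta_i(\alpha)<s\le\eta_i(\alpha)\}$. By (2.2) and (2.3), $x_0(1)=\int_0^1u\psi_2\,ds$, where

$$\psi_1=b-W_1\psi_1,\qquad\psi_2=W_2\psi_1+W_2\psi_2,$$

and $b(s)=(1-d-s)_+-2(1-2d-s)_++(1-3d-s)_+$. The function $b$ is nonnegative and is supported in $[1-3d,1-d]$. With $b_j=W_1^jb\ge0$ we have

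$$\psi_1=\sum_{j\ge0}(-1)^jb_j,\qquad\psi_2=\sum_{l\ge1}W_2^l\psi_1 .$$

In the coordinate $w_i=1/(t-v_i)$, $t>v_i$, the map $\eta_i$ adds $1/4$ and the map $\zeta_i$ adds $1/4+\epsilon w_i^{-2}$. Take $\epsilon\le1/80$, and note that $\sum_{j\ge0}(a+j/4)^{-2}\le5$ for $a\ge1$. It follows that if $f$ is supported in $a\le w_i\le a+1/16$, then $W_i^jf$ is supported in

$$a+j/4\le w_i\le a+j/4+1/8 .$$

This applies to $b$ with $i=1$ and $a=w_1(1-d)$, when $d$ is small. It then applies to $\psi_1$ with $i=2$, since $\psi_1$ is supported in $[v_1,1]$. So in each of the two series the terms have disjoint supports.

The masses $m_j=\int b_j>0$ satisfy $m_{j+1}=\int b_j(\eta_1-\zeta_1)$. Since the supports of the $b_j$ tend to $v_1$, we get $m_{j+1}/m_j\to0$.

If $f$ vanishes to the left of $p\in(0,1)$, then $W_2f(\zeta_2(\gamma))=\int_p^\gamma f$ for $\gamma$ slightly greater than $p$. Fix $l\ge1$ and iterate this identity. For $\gamma$ slightly greater than $v_1$ we obtain

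$$\psi_2(\zeta_2^l(\gamma))=\int_{v_1}^\gamma\kappa(\gamma,\alpha)\psi_1(\alpha)\,d\alpha,$$

where $\kappa$ lies between two positive constant multiples of $(\gamma-\alpha)^{l-1}$.

Choose $\gamma=\gamma_j$ with $w_1(\gamma_j)=w_1(1-d)+j/4-1/16$. Only $b_j,b_{j+1},\dots$ contribute to the integral. We have $\gamma_j-\alpha\ge cj^{-2}$ on the support of $b_j$, and $\gamma_j-\alpha\le C(r+1)j^{-2}$ on the support of $b_{j+r}$. The contribution of $b_j$ therefore has modulus at least $c'm_jj^{-2(l-1)}$. The others have total modulus at most

$$C'j^{-2(l-1)}\sum_{r\ge1}(r+1)^{l-1}m_{j+r}=o\big(m_jj^{-2(l-1)}\big).$$

Hence $\psi_2(\zeta_2^l(\gamma_j))$ has the sign $(-1)^j$ for large $j$. A maximizing control thus has no limit from the right at any of the infinitely many points $\zeta_2^l(v_1)$, and it is not apwc.

**Remark 6.2.** The condition $Z_*^{(k)}=\emptyset$ in Theorem 6.1 cannot be strengthened to $Z_*^{(k-1)}=\emptyset$ for any $k\ge1$. In Example 5.1, with quadratic lags and $a_i=1$, add a control $u$ to the right hand side. Adjoin the equation $\dot x_2=-u^2/2$, and take $\varphi=0$ and $|u|\le\max|Y|$. The sum of the two terminal coordinates is $\int(uY-u^2/2)$, which is maximal only when $u=Y$ almost everywhere. This forces $\Sigma(Y)'\subset Z_*$, and so $Z_*^{(k-1)}\ne\emptyset$.

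If one asks only about discontinuities, Theorem 6.2 and Example 6.1 show that the bound of Theorem 6.1 is sharp for $k=1$ and $k=2$. We have not determined whether it is sharp in that sense for $k\ge3$.
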